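# HOW SLOWLY CAN ADAPTIVE FINITE ELEMENTS CONVERGE FOR OPTIMAL CONTROL PROBLEMS WITH CONTROL CONSTRAINTS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohls, Kreuzer, Rösch, and Siebert proved convergence, without a rate, of an adaptive method with discontinuous piecewise polynomial controls. We show that neither linear convergence nor rate optimality can be added to their theorem. We work with Neumann boundary control in two dimensions and minimal refinement by bisection.

For box constraints, $k$ steps with Dörfler marking reduce the error to at most $C\exp(-c\sqrt k)$, from any initial mesh. For states of degree at least two this order is attained: by the usual sorted Dörfler marking if the control degree is at least two, and by some Dörfler marking for every control degree.

For piecewise linear controls we construct compact convex constraints in $\mathbb R^5$ for which sorted Dörfler marking and the maximum strategy converge at most algebraically in $k$. In these examples every marking strategy can be made to lose almost half of the best possible rate along a subsequence. The factor one half is sharp. All examples exist on arbitrarily fine initial meshes.

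*Key words and phrases.* Adaptive finite elements, optimal control, control constraints, Dörfler marking, lower bounds.

## 1. Introduction

For linear elliptic equations, adaptive finite element methods with Dörfler's marking [10] converge linearly in the number of steps and at the optimal rate in the number of elements; see [1, 18, 6, 5]. For the Poisson problem, optimality has recently been proved for every bulk parameter below one [8].

Less is known for control constrained problems. Linear convergence was obtained in [13] under non-degeneracy conditions and for a sufficiently fine initial mesh. The optimality results [14, 9] treat variationally discretized or finite dimensional controls, and Gong and Yan [14] point out that piecewise polynomial controls are not covered by their analysis. For such controls, Kohls, Kreuzer, Rösch, and Siebert [15] proved convergence from any initial mesh, for any closed convex set of control values and any polynomial degree. Their method is steered by the reliable and efficient estimator of [16]. A convergence result for an electromagnetic problem is given in [17].

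The theorem of [15] provides no speed, and one might blame its very general marking. We show that the speed is limited even for the standard markings. For the boundary control problem of [15, §6.1] in the plane with box constraints, the worst-case decay under Dörfler marking is $\exp(-c\sqrt k)$ when the states are at least quadratic. For general convex constraints it can be algebraic, and no marking is rate optimal.

The closest negative result known to us is the abstract example of Diening and Kreuzer [7]. It satisfies the axioms of [5], hence converges linearly, and loses optimality for large bulk parameters. Our examples are finite element discretizations and exist for every bulk parameter below one. That local errors may stagnate under subdivision is familiar from tree approximation [2]. Our second construction exploits the square root in Falk's estimate for variational inequalities [11]. The upper bound adapts the summation technique of [5] and, as in [12], uses compactness in place of a fine initial mesh.

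Section 2 states the results. Section 3 compares the indicators with quantities that depend on a single element. Sections 4 and 5 contain the upper and the lower bound for box constraints. Section 6 treats general convex constraints.

## 2. Statement of the Main Results

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with a conforming triangulation $\mathcal G_0$, and let $\Gamma$ be a union of boundary sides. Set $\mathbb Y=H^1(\Omega;\mathbb R^m)$ and $\mathbb U=L^2(\Gamma;\mathbb R^m)$. A set as a subscript indicates the $L^2$ norm or product on that set. For a closed convex set $\emptyset\ne\mathcal C\subset\mathbb R^m$, let $\mathbb U^{\rm ad}=\{u\in\mathbb U: u\in\mathcal C\text{ a.e.}\}$. We call $\mathcal C$ a *box* if it is a product of closed, possibly unbounded intervals.

For $\alpha>0$ and square integrable data $y_d,g,f_1,f_2$ we consider

$$
\begin{aligned}
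&\min_{(u,y)\in\mathbb U^{\rm ad}\times\mathbb Y}\ \tfrac12\|y-y_d\|_\Omega^2+\langle g,y\rangle_{\partial\Omega}+\tfrac\alpha2\|u\|_\Gamma^2\\
&\text{subject to}\quad \langle y,v\rangle_{\mathbb Y}=\langle u+f_1,v\rangle_\Gamma+\langle f_2,v\rangle_\Omega\qquad\forall v\in\mathbb Y .
\end{aligned}\tag{2.1}
$$

This is the problem of [15, §6.1], except that we allow vector values and let $g$ live on all of $\partial\Omega$. Its solution $(\hat u,\hat y)$ and the adjoint state $\hat p$ are characterized by the state equation and

$$
\langle v,\hat p\rangle_{\mathbb Y}=\langle\hat y-y_d,v\rangle_\Omega+\langle g,v\rangle_{\partial\Omega}\quad\forall v\in\mathbb Y,\qquad \hat u=\Pi\hat p .
$$

Here $\Pi p$ is the best approximation of $-p/\alpha$ in $\mathbb U^{\rm ad}$.

Let $\mathbb G$ be the set of conforming refinements of $\mathcal G_0$ by newest vertex bisection. For $\mathcal G\in\mathbb G$, the space $\mathbb Y(\mathcal G)$ consists of continuous piecewise polynomials of degree at most $\ell_y\ge1$. The set $\mathbb U^{\rm ad}(\mathcal G)$ consists of those members of $\mathbb U^{\rm ad}$ that are polynomials of degree at most $\ell_u\ge0$ on each side in $\Gamma$.

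Using these sets in (2.1) gives the discrete solution $(\hat U,\hat Y,\hat P)$. It satisfies $\hat U=\Pi_{\mathcal G}\hat P$, where $\Pi_{\mathcal G}p$ is the best approximation of $-p/\alpha$ in $\mathbb U^{\rm ad}(\mathcal G)$. This operator acts on each side $I$ separately, and we denote its local version by $\Pi_I$.

With $h_E=|E|^{1/2}$ put

$$
\varrho_E(V;F,G)^2=h_E^2\|-\Delta V+V-F\|_E^2+h_E\|[\![\nabla V]\!]-G\|_{\partial E}^2 .
$$

Here $[\![\nabla V]\!]$ is the normal jump on interior sides and the normal derivative on boundary sides. Boundary data are extended by zero to the other sides. The indicators of [15] are $\mathcal E=\mathcal E_u+\mathcal E_y+\mathcal E_p$ with

$$
\mathcal E_u(E)=\|\hat U-\Pi\hat P\|_{\Gamma\cap E},\quad
\mathcal E_y(E)=\varrho_E(\hat Y;f_2,\hat U+f_1),\quad
\mathcal E_p(E)=\varrho_E(\hat P;\hat Y-y_d,g).
$$

In [15] the residual terms are added without squaring. This changes $\mathcal E_y$ and $\mathcal E_p$ by bounded factors and affects none of our proofs.

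Indicators of a set of elements are summed in the $\ell^2$ sense, and $\eta=\eta(\mathcal G)=\mathcal E(\mathcal G)$. By [16, Theorem 3.2] the estimator is reliable:

$$
\|\hat u-\hat U\|_\Gamma+\|\hat y-\hat Y\|_{\mathbb Y}+\|\hat p-\hat P\|_{\mathbb Y}\lesssim\eta .\tag{2.2}
$$

Unless stated otherwise, $\lesssim$ and $\simeq$ hide constants that depend only on $\Omega$, $\Gamma$, $\alpha$, $m$, the degrees, and shape regularity.

A *run* of the adaptive method is a sequence of meshes $\mathcal G_k$ and marked sets $\emptyset\ne\mathcal M_k\subset\mathcal G_k$, where $\mathcal G_{k+1}$ is the coarsest refinement in $\mathbb G$ in which all marked elements are bisected. The index $k$ refers to $\mathcal G_k$.

**Definition 2.1** (Marking). A set $\mathcal M$ has the *Dörfler property* with parameter $\theta$ if $\mathcal E(\mathcal M)\ge\theta\eta$. It is *$\vartheta$-greedy* if there is a threshold $\tau$ such that

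$$
\mathcal E(E)\ge\tau\ \text{ on }\mathcal M,\qquad \mathcal E(E)\le\tau\ \text{ on }\mathcal G\setminus\mathcal M,\qquad \sum_{E\in\mathcal G}\min\{\mathcal E(E),\tau\}^2\ge\vartheta^2\eta^2 .
$$

A run has one of these properties if all its marked sets do.

The usual *sorted Dörfler marking* selects elements in decreasing order of their indicators until the Dörfler property holds. It has minimal cardinality and is greedy with $\vartheta^2=1-\theta^2$. The maximum strategy with threshold $\vartheta\max_E\mathcal E(E)$ is $\vartheta$-greedy.

**Theorem 2.2** (Upper bound for boxes). *Let $\mathcal C$ be a box and $\theta\in(0,1]$, and let $\mathcal G_0,\ell_y,\ell_u$ be arbitrary. For every run with the Dörfler property there are $C,c>0$, possibly depending on the run, such that*

$$\eta_k\le C\exp(-c\sqrt k)\qquad\text{for all }k\ge0 .$$

The lower bounds use the *model geometry*. Here $\Omega=(0,1)^2$, and $\Gamma$ is the bottom side, identified with $[0,1]$. The mesh $\mathcal G_0$ is the criss-cross mesh of width $h_0\in\{2^{-n}:n\in\mathbb N\}$: squares of side $h_0$ are cut along both diagonals, and the hypotenuses are the refinement edges.

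**Theorem 2.3** (Lower bound for boxes). *Consider the model geometry with $\mathcal C=[0,\infty)$, $\alpha>0$, $\ell_y\ge2$ and $\ell_u\ge0$. Let $\theta,\vartheta\in(0,1)$. For every sufficiently small $h_0$ there are bounded data and $C,c>0$ such that*

$$\|\hat u-\hat U_k\|_\Gamma\ge c\exp(-C\sqrt k)\qquad\text{for all }k\ge0$$

*holds*

1. *for every $\vartheta$-greedy run, provided $\ell_u\ge2$;*
2. *whatever $\ell_u$ is, for at least one run that has the Dörfler property with parameter $\theta$ and always marks a largest indicator.*

**Theorem 2.4** (Lower bounds for convex sets). *Consider the model geometry with $\alpha>0$, $\ell_y\ge1$ and $\ell_u=1$. Let $\vartheta\in(0,1)$ and let $\sigma\ge17$ be an integer. For every sufficiently small $h_0$ there are a compact convex set $\mathcal C\subset\mathbb R^5$, bounded data with an affine adjoint state, and $C,c>0$ with the following properties.*

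1. *Every $\vartheta$-greedy run satisfies $\|\hat u-\hat U_k\|_\Gamma\ge c\,(k+1)^{-\beta}$ for all $k$, where $\beta<\infty$ depends only on $\vartheta$ and $\sigma$.*
2. *For all $N\ge\#\mathcal G_0$ we have $\min\{\eta(\mathcal G):\mathcal G\in\mathbb G,\ \#\mathcal G\le N\}\le CN^{-(2\sigma-15)}$.*
3. *Every run, however it marks, satisfies*
$$\limsup_{k\to\infty}\ (\#\mathcal G_k)^{\sigma+1}\|\hat u-\hat U_k\|_\Gamma>0 .$$

The quotient $(\sigma+1)/(2\sigma-15)$ is below one and tends to $1/2$ as $\sigma\to\infty$. A larger loss cannot be forced on all runs.

**Proposition 2.5** (Half the rate is attainable). *For any problem (2.1), suppose that $\min_{\#\mathcal G\le N}\eta(\mathcal G)=O(N^{-s})$ with $s>0$. Then some run satisfies $\eta_k=O((\#\mathcal G_k)^{-s/2})$.*

**Remark 2.6.** Rate optimality is understood as usual, as a bound for all iterates [5]. Theorem 2.4(3) does not exclude better subsequences. For boxes, we do not know whether Theorem 2.2 is sharp for $\ell_y=1$, or for sorted marking with $\ell_u\le1$.

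## 3. Freezing the Indicators

**Frozen indicators.** Let $R_{\mathcal G}$ be the $\mathbb Y$-orthogonal projection onto $\mathbb Y(\mathcal G)$. For $w$ in $L^2(\Gamma)$ or $L^2(\Omega)$, define $S_{\mathcal G}w\in\mathbb Y(\mathcal G)$ by $\langle S_{\mathcal G}w,V\rangle_{\mathbb Y}=\langle w,V\rangle$ for all $V\in\mathbb Y(\mathcal G)$. Then

$$
\hat Y-R_{\mathcal G}\hat y=S_{\mathcal G}(\hat U-\hat u),\qquad \hat P-R_{\mathcal G}\hat p=S_{\mathcal G}(\hat Y-\hat y).\tag{3.1}
$$

We set $r=\Pi_{\mathcal G}\hat p-\hat u$ and

$$
\mu(E)=\|r\|_{\Gamma\cap E},\qquad
\nu_{\mathcal G}(E)^2=\varrho_E(R_{\mathcal G}\hat y;f_2,\hat u+f_1)^2+\varrho_E(R_{\mathcal G}\hat p;\hat y-y_d,g)^2 .
$$

We abbreviate $\nu_{\mathcal G}=\nu_{\mathcal G}(\mathcal G)$. The number $\mu(E)$ does not depend on the rest of the mesh. For a side $I$ we also write $\mu(I)=\|\Pi_I\hat p-\hat u\|_I$. It vanishes if $\hat u$ is a polynomial of degree at most $\ell_u$ on $I$. Since best approximations in convex sets are non-expansive,

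$$
|\mathcal E_u(E)-\mu(E)|\le\tfrac2\alpha\|\hat P-\hat p\|_{\Gamma\cap E}.\tag{3.2}
$$

From the linear theory [19] we use the inverse estimate for $V\in\mathbb Y(\mathcal G)$ and reliability:

$$
\sum_{E\in\mathcal G}\varrho_E(V;0,0)^2\lesssim\|V\|_{\mathbb Y}^2,\qquad
\|\hat y-R_{\mathcal G}\hat y\|_{\mathbb Y}+\|\hat p-R_{\mathcal G}\hat p\|_{\mathbb Y}\lesssim\nu_{\mathcal G}.\tag{3.3}
$$

We also use estimator reduction [6, Corollary 3.4], in which Neumann residuals are treated like jumps. For a refinement $\mathcal G'$ of $\mathcal G$ and $\varepsilon\in(0,1]$ it reads

$$
\nu_{\mathcal G'}^2\le(1+\varepsilon)\big(\nu_{\mathcal G}^2-(1-2^{-1/2})\,\nu_{\mathcal G}(\mathcal G\setminus\mathcal G')^2\big)+\frac C\varepsilon\sum_{v=\hat y,\hat p}\|(R_{\mathcal G'}-R_{\mathcal G})v\|_{\mathbb Y}^2 .\tag{3.4}
$$

Finally, the trace embedding into $L^4(\Gamma)$ gives

$$
\|v\|_G\lesssim|G|^{1/4}\|v\|_{\mathbb Y}\qquad\text{for measurable }G\subset\Gamma.\tag{3.5}
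$$

**Lemma 3.1** (Decoupling). *We have*

$$
\|\hat U-\hat u-r\|_\Gamma+\|\hat Y-\hat y\|_{\mathbb Y}+\|\hat P-\hat p\|_{\mathbb Y}\lesssim\|r\|_{\mathbb Y^*}+\|\hat y-R_{\mathcal G}\hat y\|_{\mathbb Y}+\|\hat p-R_{\mathcal G}\hat p\|_{\mathbb Y},
$$

*and $\eta\simeq\mu(\mathcal G)+\nu_{\mathcal G}$.*

*Proof.* Let $W=\hat U-\hat u-r=\Pi_{\mathcal G}\hat P-\Pi_{\mathcal G}\hat p$. The variational inequalities of the two projections give $\alpha\|W\|_\Gamma^2\le\langle\hat p-\hat P,W\rangle_\Gamma$. By (3.1),

$$\hat Y-\hat y=S_{\mathcal G}W+Z,\qquad Z=R_{\mathcal G}\hat y-\hat y+S_{\mathcal G}r,$$

and

$$\langle\hat P-R_{\mathcal G}\hat p,W\rangle_\Gamma=\langle S_{\mathcal G}W+Z,S_{\mathcal G}W\rangle_\Omega\ge-\tfrac14\|Z\|_\Omega^2 .$$

Hence $\alpha\|W\|_\Gamma^2\le\|\hat p-R_{\mathcal G}\hat p\|_\Gamma\|W\|_\Gamma+\frac14\|Z\|_\Omega^2$. This bounds $W$, and (3.1) then bounds the other two terms.

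By (3.2) and (3.3), each of $\eta$ and $\mu(\mathcal G)+\nu_{\mathcal G}$ is bounded, up to a constant, by the other plus the total error. The total error is $\lesssim\eta$ by (2.2), and it is $\lesssim\mu(\mathcal G)+\nu_{\mathcal G}$ by the first assertion. □

**Prescribing the adjoint state.** In the examples we choose $\hat p\in H^2(\Omega;\mathbb R^m)$ and set

$$
\hat u=\Pi\hat p,\quad f_1=-\hat u,\quad f_2=0,\quad y_d=\Delta\hat p-\hat p,\quad g=\partial_n\hat p .\tag{3.6}
$$

Then $(\hat u,0,\hat p)$ solves the optimality system.

**Lemma 3.2** (Perturbation). *Assume (3.6). Let $q\in H^2(\Omega;\mathbb R^m)$ satisfy $\hat p-q\in\mathbb Y(\mathcal G)$. With the mesh-size function $h$, put*

$$\zeta=\|q\|_{\mathbb Y}+\|h(\Delta q-q)\|_\Omega+\|h^{1/2}\partial_nq\|_{\partial\Omega}.$$

*If $r$ vanishes outside a union of sides of total length $X\le1$, then*

$$
\|\hat U-\hat u-r\|_\Gamma+\Big(\sum_{E\in\mathcal G}|\mathcal E(E)-\mu(E)|^2\Big)^{1/2}\lesssim X^{1/4}\mu(\mathcal G)+\zeta .
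$$

*Proof.* By (3.5), the right-hand side in Lemma 3.1 is $\lesssim X^{1/4}\mu(\mathcal G)+\zeta$. This bounds the first term and, by (3.2), the differences $\mathcal E_u-\mu$. As $\hat p-q$ has no interior jumps,

$$
\mathcal E_y(E)=\varrho_E(\hat Y;0,\hat U-\hat u),\qquad \mathcal E_p(E)=\varrho_E(\hat P-\hat p+q;\hat Y-\Delta q+q,\partial_nq).
$$

Now use (3.3), Lemma 3.1, and $\|h^{1/2}r\|_\Gamma\lesssim X^{1/2}\mu(\mathcal G)$. □

**Marking and refinement.** The next lemma identifies the elements that a greedy marking can select.

**Lemma 3.3** (Thresholds). *Let $\mathcal M\neq\emptyset$ be $\vartheta$-greedy and $\eta>0$. If $\mathcal A\subset\mathcal G$ satisfies $\mathcal E(\mathcal G\setminus\mathcal A)\le\frac\vartheta2\eta$, then $\tau^2\,\#\mathcal A\ge\frac34\vartheta^2\eta^2$. If in addition $\#\mathcal A=1$, then $\mathcal M=\mathcal A$.*

*Proof.* We have $\vartheta^2\eta^2\le\tau^2\#\mathcal A+\frac14\vartheta^2\eta^2$. If $\#\mathcal A=1$, then $\tau$ exceeds every indicator outside $\mathcal A$. □

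In the model geometry, sides in $\Gamma$ are dyadic intervals, and all finer dyadic criss-cross meshes belong to $\mathbb G$. We use the following facts.

- **(G1)** One refinement step either keeps a side or replaces it by its two halves. A dyadic interval is a side of at most two triangles occurring in $\mathbb G$.
- **(G2)** There is an absolute constant $C_0$ such that, if a side $I$ is bisected, then some marked element lies entirely within distance $C_0|I|$ of $I$.
- **(G3)** For $E,E'\in\mathcal G$ we have $h_E\lesssim h_{E'}+\operatorname{dist}(E,E')$.
- **(G4)** Every run satisfies $\#\mathcal G_k-\#\mathcal G_0\le C(\mathcal G_0)\sum_{i<k}\#\mathcal M_i$.

Indeed, the bisected sides form chains that start at the hypotenuse of a marked element and pass from a leg of a triangle to its hypotenuse. Lengths grow by the factor $\sqrt2$ along a chain. This gives (G2) and the first part of (G1). For the second part, a boundary interval occurs at most once as a leg and once as a hypotenuse. Property (G3) follows from shape regularity, and (G4) is the closure estimate of [1].

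## 4. Speed 1: Paying a Logarithm

In this section hidden constants may also depend on the data, on $\mathcal C$, and on $\mathcal G_0$. The quantities $\mu(\mathcal G)$ and $\nu_{\mathcal G}$ are uniformly bounded. By Lemma 3.1, so are $\eta$ and $\|\hat P\|_{\mathbb Y}$.

**A monotone substitute for the control indicator.** For a side $I\subset\Gamma$ of an element $E$, $p\in\mathbb Y$ and $z=-p/\alpha$, let

$$\gamma(I;p)=\|\Pi_Ip-z\|_I^2-\|\Pi p-z\|_I^2 .$$

**Lemma 4.1** (Energy gap).

1. *We have $\|\Pi_Ip-\Pi p\|_I^2\le\gamma(I;p)\lesssim h_E\|\nabla p\|_E^2$.*
2. *For non-overlapping intervals $I_i\subset I$ we have $\sum_i\gamma(I_i;p)\le\gamma(I;p)$.*
3. *If $\mathcal C$ is a box and $E\in\mathcal G$, then $\gamma(I;\hat P)\lesssim\|\Pi_I\hat P-\Pi\hat P\|_I^2$.*

*Proof.* Write $V=\Pi_Ip$ and $u=\Pi p$. Pointwise, $|V-z|^2-|u-z|^2\ge|V-u|^2$. This gives the lower bound in (1). It also gives (2), because $V$ is admissible on each $I_i$.

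Let $\bar z$ be the mean of $z$ on $I$. Compare $V$ with the point of $\mathcal C$ nearest to $\bar z$, and apply Jensen's inequality to $\operatorname{dist}(\cdot,\mathcal C)^2$. This yields $\gamma(I;p)\le\|z-\bar z\|_I^2$. The trace and Poincaré inequalities complete (1).

In (3) the components decouple, so let $\mathcal C$ be an interval with endpoints $c_-<c_+$. Now $z=-\hat P/\alpha$ is a polynomial on $I$. One of the sets $\{c_-\le z\le c_+\}$, $\{z<c_-\}$, $\{z>c_+\}$ has measure at least $|I|/3$; call it $G$. By the Remez inequality [4], $\|Q\|_I\lesssim\|Q\|_G$ for polynomials $Q$ of bounded degree.

In the first case, $\gamma(I;\hat P)\le\|V-z\|_I^2\lesssim\|V-u\|_G^2$. In the second case, $\|V-c_-\|_I\lesssim\|V-u\|_G$, and hence $\|u-c_-\|_I\lesssim\|V-u\|_I$. Comparison with the constant $c_-$ gives

$$
\gamma(I;\hat P)\le\int_I(u-c_-)^2+2(z-u)(u-c_-)\le\Big(1+2\,\frac{\max_Iz-\min_Iz}{c_+-c_-}\Big)\|u-c_-\|_I^2 ,
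$$

since the mixed term vanishes unless $z>c_+$. An inverse estimate shows $\max_Iz-\min_Iz\lesssim\|\nabla\hat P\|_E\lesssim1$. The third case is symmetric. □

**Corollary 4.2** (Quasi-monotonicity). *Let $\mathcal C$ be a box. If $\mathcal F$ is a family of non-overlapping elements taken from refinements of $\mathcal G$, then $\mu(\mathcal F)\lesssim\eta(\mathcal G)$. Moreover, $\eta(\mathcal G')\lesssim\eta(\mathcal G)$ for every refinement $\mathcal G'$ of $\mathcal G$.*

*Proof.* Replace $\hat p$ in $\mu(\mathcal F)$ by the discrete adjoint state $\hat P$ of $\mathcal G$. This costs at most $\frac2\alpha\|\hat p-\hat P\|_\Gamma\lesssim\eta(\mathcal G)$. By the three parts of Lemma 4.1, what remains is $\lesssim\mathcal E_u(\mathcal G)$.

From (3.3) and (3.4) we get $\nu_{\mathcal G'}\lesssim\nu_{\mathcal G}$. The second claim now follows from Lemma 3.1. □

**Summing the estimators.** Linear convergence would follow from the next estimate if the logarithm were absent.

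**Proposition 4.3** (Tail estimate). *Under the assumptions of Theorem 2.2, suppose that all $\eta_k$ are positive. Then there is $n_0$ such that*

$$\sum_{k\ge n}\eta_k^2\le C\eta_n^2\log(2+\eta_n^{-1})\qquad\text{for all }n\ge n_0 .$$

*Proof.* Fix $\varepsilon\in(0,1]$ and $K\ge n$, and let $\Sigma=\sum_{k=n}^K\eta_k^2$. Each element is marked at most once, so $\bar h_k=\max_{E\in\mathcal M_k}h_E\to0$.

*Step 1: the state indicators.* The projections $R_k$ converge strongly, because the spaces are nested. The continuous solution operator $S$ is compact from $L^2(\Gamma)$ and from $L^2(\Omega)$ into $\mathbb Y$. Hence $S_k=R_kS$ is a Cauchy sequence in the operator norm.

For $k\ge i$, the jumps of $S_iw$ live on the sides of $\mathcal G_i$. Therefore

$$
\Big(\sum_{E\in\mathcal M_k}\varrho_E(S_kw;0,0)^2\Big)^{1/2}\lesssim\big(\|S_k-S_i\|+C_i\bar h_k^{1/2}\big)\|w\| .
$$

Choosing first $i$ and then $k$ large makes the bracket arbitrarily small. With (3.1) and (2.2) we obtain

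$$\mathcal E_y(\mathcal M_k)+\mathcal E_p(\mathcal M_k)\le2\nu_k(\mathcal M_k)+o(1)\,\eta_k .$$

Summing (3.4), and using Pythagoras' theorem and (3.3), gives $\sum_{k=n}^K\nu_k(\mathcal M_k)^2\lesssim\varepsilon\Sigma+\varepsilon^{-1}\eta_n^2$. For $n\ge n_0(\varepsilon)$ it follows that

$$
\sum_{k=n}^K\big(\mathcal E_y(\mathcal M_k)^2+\mathcal E_p(\mathcal M_k)^2\big)\lesssim\varepsilon\Sigma+\varepsilon^{-1}\eta_n^2 .
$$

*Step 2: the control indicators of small elements.* Let $\underline h=\varepsilon\eta_n^2$. For $E\in\mathcal M_k$ with $h_E<\underline h$, Lemma 4.1(1) yields

$$\mathcal E_u(E)^2\lesssim h_E\|\nabla\hat p\|_E^2+\underline h\,\|\nabla(\hat P_k-\hat p)\|_E^2 .$$

For almost every point, the sizes of the elements containing it decrease geometrically. Summing over these elements and over $k$ therefore gives a total $\lesssim\underline h+\underline h\,\Sigma\lesssim\eta_n^2+\varepsilon\Sigma$.

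*Step 3: the control indicators of large elements.* The elements with $h_E\ge\underline h$ belong to $L\lesssim\log(2+1/\underline h)$ generations. Elements of one generation do not overlap. By Corollary 4.2, the sum of $\mu(E)^2$ over the large elements marked in steps $n,\dots,K$ is $\lesssim L\eta_n^2$.

Let $G_k$ be the part of $\Gamma$ covered by the large elements of $\mathcal M_k$. Then $\sum_k|G_k|\lesssim L$. By (3.5) and Corollary 4.2,

$$\|\hat P_k-\hat p\|_{G_k}^2\lesssim|G_k|^{1/2}\eta_k^2\lesssim\varepsilon\eta_k^2+\varepsilon^{-1}|G_k|\,\eta_n^2 .$$

In view of (3.2), the large elements contribute $\lesssim\varepsilon\Sigma+\varepsilon^{-1}L\eta_n^2$.

The Dörfler property and the three steps give

$$\theta^2\Sigma\le C\varepsilon\Sigma+C_\varepsilon\eta_n^2\log(2+\eta_n^{-1}),$$

with $C$ independent of $\varepsilon$. Choose $\varepsilon$ small and let $K\to\infty$. □

*Proof of Theorem 2.2.* If some $\eta_n$ vanishes, then so do all later ones by Corollary 4.2. Otherwise let $T_n=\sum_{k\ge n}\eta_k^2$ for $n\ge n_0$. Since $\eta_n$ is bounded, Proposition 4.3 gives $T_n\le C'\eta_n$. Consequently,

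$$x_n:=\log\frac{C'+2T_{n_0}}{T_n}\ge\log(2+\eta_n^{-1}).$$

Using Proposition 4.3 again,

$$x_{n+1}-x_n=-\log(1-\eta_n^2/T_n)\ge\frac1{Cx_n}.$$

Thus $x_{n+1}^2\ge x_n^2+2/C$, and $\eta_n^2\le T_n$ decays as claimed. □

*Proof of Proposition 2.5.* Let $\mathcal G'$ refine $\mathcal G$. Parts (1) and (2) of Lemma 4.1 hold for every $\mathcal C$ and give, as in Falk's argument [11],

$$\mu(\mathcal G')^2\le\sum_{I\text{ side of }\mathcal G,\ I\subset\Gamma}\gamma(I;\hat p)\le\mu(\mathcal G)\big(\mu(\mathcal G)+2\|\hat u+\hat p/\alpha\|_\Gamma\big).$$

Together with $\nu_{\mathcal G'}\lesssim\nu_{\mathcal G}$, this shows $\eta(\mathcal G')\lesssim\eta(\mathcal G)^{1/2}$.

Let $\mathcal H_i$ be the overlay of best meshes with at most $2^n\#\mathcal G_0$ elements, $n=0,\dots,i$. Then $\mathcal H_i\in\mathbb G$ and $\#\mathcal H_i\lesssim2^i$; see [6]. We pass from $\mathcal H_i$ to $\mathcal H_{i+1}$ by repeatedly marking the elements that do not belong to $\mathcal H_{i+1}$. All meshes on the way have $\lesssim2^i$ elements and estimator $\lesssim2^{-is/2}$. If the sequence $\mathcal H_i$ becomes constant, the estimator vanishes on all its refinements and we continue arbitrarily. □

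## 5. Speed 2: Hiding the Control

We now prove Theorem 2.3. The optimal control consists of narrow peaks. The $j$-th peak has a norm that is exponentially small in $j$, and a multiple of $j$ bisections is needed to reach it. Apart from a limited number of steps, the algorithm works on boundedly many peaks at a time.

Decreasing $\vartheta$, we may assume $\vartheta^2\le1-\theta^2$.

**The data.** On the upper half plane let

$$\Psi(x)=(x_1+\rho)_+^2-2(x_1)_+^2+(x_1-\rho)_+^2,\qquad\rho=(1-x_2)_+ .$$

This function is $C^1$ and piecewise quadratic. Its pieces are separated by the segments from $(0,1)$ to $(-1,0)$, $(0,0)$, $(1,0)$ and by the ray $\{x_1>0,\ x_2=1\}$. Across each of these, $\Delta\Psi$ jumps by $\pm4$. The function

$$\Phi_i(x)=\tfrac12\big(\Psi(x_1-i-1,x_2)-\Psi(x_1-i-2,x_2)\big)$$

is supported in $[i,i+3]\times[0,1]$. Its trace is the quadratic B-spline with knots $i,\dots,i+3$. Up to a factor, $\Phi_i$ is a piece of the Zwart–Powell element [3].

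For $0<\delta\le\frac14$ put

$$Z_\delta=-(\tfrac34+\delta)\Phi_1+\tfrac14\Phi_2-(\tfrac34-\delta)\Phi_3 .$$

For $|t|\le\frac12$ we have $Z_\delta(\frac72+t,0)=t(\delta-t)$. Elsewhere the trace is non-positive, since there $\Phi_2\le\max\{\Phi_1,\Phi_3\}$.

The three coefficients and their consecutive differences have modulus at least $\frac14$. Hence, across each interior side of the unit criss-cross mesh,

$$\text{either }Z_\delta\text{ is a single polynomial, or }\Delta Z_\delta\text{ has a jump of modulus at least }\tfrac12 .\tag{5.1}$$

With an integer $D\ge7$ to be chosen, define for $j\ge1$

$$H_j=8^{-j}h_0,\qquad\delta_j=2^{-Dj},\qquad p_j(x)=-\alpha\,\delta_jZ_{\delta_j}(x/H_j),\qquad\hat p=\sum_{j\ge1}p_j .$$

The supports are disjoint and $\hat p\in W^{2,\infty}(\Omega)$, so the data (3.6) are bounded. The control $\hat u=(-\hat p/\alpha)_+$ is quadratic on the dyadic intervals $I_j=H_j[\frac72,\frac72+\delta_j]$ and vanishes elsewhere. We have

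$$a_j:=\|\hat u\|_{I_j}=30^{-1/2}H_j^{1/2}\delta_j^{7/2},\qquad a_{j+1}\le2^{-3D}a_j,\qquad a_j\gtrsim h_0^{1/2}2^{-4Dj}.$$

Call $j$ *open* on $\mathcal G$ if $I_j$ is a proper subset of a side. That side then contains $H_j[\frac72,\frac72+2\delta_j]$, where $\hat u$ is a scaled copy of one fixed non-polynomial function. Therefore

$$a_j\lesssim\|\hat u-\hat U\|_\Gamma\lesssim\eta\qquad\text{if }j\text{ is open}.\tag{5.2}$$

The function $V=\Pi_I\hat p$ is a projection onto a cone of non-negative functions. Thus $\|V\|_I^2=\langle-\hat p/\alpha,V\rangle_I\le\langle\hat u,V\rangle_I$, and

$$\mu(I)\le2\|\hat u\|_I .\tag{5.3}$$

**Locating the estimator.** Given $\mathcal G$, let $i$ be the smallest index with $p_i\notin\mathbb Y(\mathcal G)$. Since $\ell_y\ge2$, there is an element $E_*\in\mathcal G$ on which $p_i$ is not a polynomial. Define $\zeta$ as in Lemma 3.2 with $q=\sum_{j\ge i}p_j$.

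**Lemma 5.1** (The unresolved part of the adjoint state). *We have $\operatorname{dist}(0,E_*)\lesssim H_i\lesssim h_{E_*}$ with absolute constants, and*

$$\zeta\lesssim h_{E_*}\delta_i/H_i\lesssim\mathcal E_p(E_*).$$

*Proof.* The element $E_*$ meets the support of $p_i$. It is not contained in a triangle of the criss-cross mesh of width $H_i$, so it is a union of such triangles. This gives the first claim.

By (5.1), $E_*$ contains two adjacent triangles of that mesh across whose common side $\Delta p_i$ jumps by $\gtrsim\delta_iH_i^{-2}$. The other $p_j$ vanish on both. The element residual in $\mathcal E_p(E_*)$ is a polynomial on each of the two triangles and has the same jump. Its $L^2$ norm is therefore $\gtrsim\delta_i/H_i$.

By (G3), all elements meeting the support of $q$ have size $\lesssim h_{E_*}$. Moreover,

$$\|q\|_{\mathbb Y}\lesssim\delta_i,\qquad\|\Delta q-q\|_\Omega\lesssim\delta_i/H_i,\qquad\|\partial_nq\|_{\partial\Omega}\lesssim\delta_iH_i^{-1/2}.$$

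These estimates bound $\zeta$. □

Let $j_*$ be the smallest open index. Let $\mathcal A$ be the set of elements with a side in $\Gamma$ that overlaps $I_1\cup\dots\cup I_{j_*}$ in a set of positive length. Let $E^\circ\in\mathcal A$ be the element whose side contains $I_{j_*}$.

**Lemma 5.2** (Concentration). *If $\varepsilon$ and $h_0$ are small enough and $D$ is large enough, then $\zeta\le\varepsilon\eta$ implies $\mathcal E(\mathcal G\setminus\mathcal A)\le\frac\vartheta2\eta$. If $\ell_u\ge2$, the same holds with $\{E^\circ\}$ in place of $\mathcal A$.*

*Proof.* By (5.3) and (5.2), $\mu(\mathcal G\setminus\mathcal A)\lesssim a_{j_*+1}\lesssim2^{-3D}\eta$. The function $r$ vanishes outside $[0,h_0]$. Lemma 3.2 thus gives

$$\mathcal E(\mathcal G\setminus\mathcal A)\lesssim(2^{-3D}+h_0^{1/4}+\varepsilon)\,\eta .$$

For an element of $\mathcal A\setminus\{E^\circ\}$, the side in $\Gamma$ lies in some $I_j$ with $j<j_*$. There $\hat u$ is quadratic, so $\mu$ vanishes if $\ell_u\ge2$. □

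**Counting the steps.** We fix $\varepsilon$ and $h_0$ as in Lemma 5.2.

*Proof of Theorem 2.3.* The run in part (2) is defined as follows. If $\zeta>\varepsilon\eta$, mark all elements. Otherwise mark $\mathcal A$ and one element with a largest indicator. By Lemma 5.2 this run has the Dörfler property. We treat it together with the runs of part (1).

Let $J$ be large, and suppose that $K$ is the first step at which none of $1,\dots,J$ is open. We claim that $K\ge cJ^2$.

Call a step $k<K$ *special* if $\zeta>\varepsilon\eta$ and $E_*$ is marked. In such a step, (5.2) and Lemma 5.1 yield

$$\varepsilon h_0^{1/2}2^{-4DJ}\lesssim\zeta\lesssim h_0\delta_i/H_i=2^{-(D-3)i}.$$

Since $4D/(D-3)\le7$, we get $i\le8J$ for large $J$. Hence $8^{-8J}h_0\lesssim h_{E_*}\le h_0$ and $\operatorname{dist}(0,E_*)\lesssim h_{E_*}$. At most $C_1J$ triangles occurring in $\mathbb G$ have these properties, with an absolute constant $C_1$. So there are at most $C_1J$ special steps. We require $D\ge2C_1+4$.

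Choose $n_1\ge1$ with $(C_0+1)2^{-n_1}\le1$. The *links* of index $j$ are the dyadic intervals

$$H_j[\tfrac72,\tfrac72+2^{-n}],\qquad n_1\le n<Dj .$$

All links of indices $j\le J$ are bisected before step $K$. By (G1), a step bisects at most one link of each index. By (G2), bisecting a link of index $j$ requires a marked element inside the closed disc $O_j$ with center $(\frac72H_j,0)$ and radius $H_j$. These discs are disjoint.

A step $k<K$ that is not special bisects at most $C_2$ links, with $C_2$ independent of $J$. There are three cases.

- In part (1) with $\zeta\le\varepsilon\eta$, only $E^\circ$ is marked, by Lemmas 5.2 and 3.3.
- In part (1) with $\zeta>\varepsilon\eta$, the element $E_*$ is not marked. Then $\tau\ge\mathcal E(E_*)\gtrsim\varepsilon\eta$, so $\#\mathcal M\lesssim\varepsilon^{-2}$.
- In part (2), the links of indices below $j_*$ have already been bisected. Each element of $\mathcal A$ meets one of $O_1,\dots,O_{j_*}$ and thus lies in no later disc. At most two links are bisected.

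For $J\ge n_1$, each index $j\in(J/2,J]$ has at least $DJ/2-n_1-C_1J\ge J$ links that are bisected in steps which are not special. Therefore $C_2K\ge J^2/2$, which proves the claim.

Given $k$, we can thus choose $J\le C(1+\sqrt k)$ such that some $j\le J$ is open on $\mathcal G_k$. By (5.2), $\|\hat u-\hat U_k\|_\Gamma\gtrsim a_J\gtrsim h_0^{1/2}2^{-4DJ}$. □

## 6. Speed 3: Misleading the Marking

For general convex sets, Corollary 4.2 fails. We construct $\mathcal C$ so that $\mu(I)$ takes prescribed values on dyadic intervals, up to much smaller errors. The values are chosen so that a greedy run traverses a large binary tree one branch at a time.

**A planar building block.** For $x,x'\in[0,1]$, let $[x,x']$ denote the interval between them, in either order.

**Lemma 6.1** (Convex curves with prescribed stops). *For every measurable $A\subset[0,1]$ there are Lipschitz maps $v_A,n_A:[0,1]\to\mathbb R^2$ with $v_A(x)+n_A(x)=(x,1)$ and the following properties.*

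1. *The map $v_A$ is constant on intervals in $A$. It is affine with $|v_A'|\ge\frac12$ on intervals in $A^c=[0,1]\setminus A$.*
2. *We have $|n_A(x)-(0,1)|\le2|A\cap[0,x]|$ and $|v_A(x)|\le|A^c\cap[0,x]|$.*
3. *For all $x,x'$,*
$$n_A(x)\cdot(v_A(x')-v_A(x))\le-\frac1{16}\int_{[x,x']\setminus A}|A\cap[x,t]|\,dt .$$

*Proof.* Solve

$$\lambda'=\sin\varphi,\qquad\lambda\varphi'=\chi_A\cos\varphi,\qquad\lambda(0)=1,\quad\varphi(0)=0 .$$

On $[0,1]$ we have $1\le\lambda\le2$ and $0\le\varphi\le1$. Hence $\cos\varphi\ge\frac12$ and $\frac14\chi_A\le\varphi'\le\chi_A$. Put $n_A=\lambda(\sin\varphi,\cos\varphi)$ and $v_A=(x,1)-n_A$. Then $v_A(0)=0$ and

$$v_A'=(1-\chi_A)\cos\varphi\,(\cos\varphi,-\sin\varphi),\qquad|n_A'|\le\varphi+\chi_A .$$

This gives (1) and (2). The left-hand side of (3) equals

$$-\lambda(x)\int_{[x,x']\setminus A}\cos\varphi(t)\,\sin|\varphi(t)-\varphi(x)|\,dt ,$$

and $\sin|\varphi(t)-\varphi(x)|\ge\frac18|A\cap[x,t]|$. □

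**The trees.** Fix a power of two $b\ge\max\{32/\vartheta,\,2C_0+4\}$. With a large integer $L_1$, set

$$L_j=2^{j-1}L_1,\quad B_j=b^{L_j},\quad H_j=B_j^{-4},\quad d_j=B_j^{-5},\quad\epsilon_j=B_j^{-\sigma},\quad\delta_j=B_j^{13-2\sigma}.$$

These replace the parameters of Section 5. Note that $B_{j+1}=B_j^2$. We require $B_1\ge2^{11}$ and $4H_1\le h_0$, and we enlarge $L_1$ finitely many times below.

The *block* of level $j$ and depth $0$ is $Q_j=[H_j,2H_j]$. A block $F$ of depth less than $L_j$ is called a *fork*. It contains two blocks of the next depth, namely the leftmost subintervals of length $|F|/b$ of its two halves. The blocks of depth $L_j$ are called *terminal* and have length $d_j$. By induction, distinct blocks $F,F'$ of the same level and depth satisfy

$$\operatorname{dist}(F,F')\ge(b/2-1)|F|>C_0|F| .\tag{6.1}$$

Let $\mathcal T_j$ be the set of dyadic subintervals of $Q_j$ that contain a terminal block. Both halves of $I\in\mathcal T_j$ belong to $\mathcal T_j$ exactly when $I$ is a fork. Let $l(I)\le L_j$ be the number of forks whose left half contains $I$. For a dyadic interval $I\subset[0,1]$ define

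$$
\omega_I=\begin{cases}\epsilon_j\,b^{\,l(I)}&\text{if }I\in\mathcal T_j,\\ \epsilon_j/B_j&\text{if }I\subset Q_j,\ |I|=d_j,\ I\notin\mathcal T_j,\\ 0&\text{otherwise,}\end{cases}\qquad w_I=\omega_I|I|^{-1/2}.
$$

For $I\subset Q_j$ we have $w_I^2\le B_j^{7-2\sigma}$.

**The constraint.** Let $A=\bigcup_jA_j$, where

$$A_j=\bigcup\big\{[x,x+\delta_j]:\ x\in\tfrac{d_j}{64}\mathbb Z,\ H_j/2\le x<3H_j\big\}.$$

The $320B_j$ endpoints of these intervals are the *breakpoints of level $j$*. They lie in $\delta_j\mathbb Z$. We have

$$\kappa_j:=|A\cap[0,4H_j]|\lesssim B_j^{14-2\sigma}\le\epsilon_jB_j^{-3}.\tag{6.2}$$

For a triple $\xi=(s,t,w)$ define two vectors in $\mathbb R^5$:

$$v(\xi)=(v_A(s),v_{A^c}(t),w),\qquad n(\xi)=(n_A(s),n_{A^c}(t),-w).$$

Let $\Xi$ consist of the triples $(x,x,0)$ with $x\in[0,1]$ and, for every dyadic interval $I=[x_-,x_+]$, of the two triples

$$\xi_I^\pm=(x_\pm,t_\pm,w_I),\qquad t_\pm=x_\pm\mp|I|/3 .$$

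We define

$$\mathcal C=\overline{\operatorname{conv}}\,\{v(\xi):\xi\in\Xi\},\qquad z(x)=(x_1,1,x_1,1,0),\qquad\hat p=-\alpha z,$$

and take the data (3.6). The set $\mathcal C$ is compact.

**Lemma 6.2** (Normals). *For every $\xi\in\Xi$ and $c\in\mathcal C$ we have $n(\xi)\cdot(c-v(\xi))\le0$.*

*Proof.* It suffices to take $c=v(\xi')$ with $\xi'=(s',t',w')\ne\xi$. Then

$$n(\xi)\cdot(v(\xi')-v(\xi))\le n_A(s)\cdot(v_A(s')-v_A(s))+n_{A^c}(t)\cdot(v_{A^c}(t')-v_{A^c}(t))+w^2 .$$

The first two terms are non-positive by Lemma 6.1(3). So we may assume that $\xi=\xi_I^\pm$ with $I\subset Q_j$ and $|I|\ge d_j$.

If $t'-s'\ne t-s$, these two differences differ by at least $|I|/6$. Otherwise $|s'-s|\ge|I|$. In both cases, one of $|s'-s|$ and $|t'-t|$ is at least $d_j/12$.

The corresponding segment starts in $Q_j$ and contains at least four full periods of $A_j$. In either direction it thus contains an interval of $A_j$ followed by a gap, and a gap followed by an interval of $A_j$. The gaps have length at least $d_j/128$. By Lemma 6.1(3), one of the first two terms is at most

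$$-\frac{\delta_jd_j}{2^{11}}=-\frac{B_j^{8-2\sigma}}{2^{11}}\le-w^2 .\qquad\square$$

**Proposition 6.3** (Prescribed indicators). *Let $I=[x_-,x_+]$ be a dyadic interval.*

1. *If $I$ has no breakpoint in its interior, then $\mu(I)=0$. If it has one of level $j$ in its interior, then $\mu(I)\gtrsim\delta_j^{3/2}$.*
2. *We have $|\mu(I)-\omega_I|\lesssim|A\cap[0,x_+]|\,|I|^{1/2}$.*

*Proof.* Since $v(x,x,0)+n(x,x,0)=z(x)$, Lemma 6.2 shows that $\hat u(x)=v(x,x,0)$. By Lemma 6.1(1), $\hat u$ is affine between breakpoints, and its derivative jumps by at least $\frac12$ at each of them. A dyadic interval with a breakpoint $x$ of level $j$ in its interior contains $[x-\delta_j,x+\delta_j]$. There the $L^2$ distance of $\hat u$ from the affine functions is $\gtrsim\delta_j^{3/2}$. This proves (1).

Let $V$ and $N$ be the affine functions with $V(x_\pm)=v(\xi_I^\pm)$ and $N(t_\pm)=n(\xi_I^\pm)$. The function $V$ is admissible on $I$. For every admissible affine $W$, exact integration and Lemma 6.2 give

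$$\int_IN\cdot(W-V)=\frac{|I|}2\sum_\pm N(t_\pm)\cdot(W-V)(x_\pm)\le0 .$$

Hence $V$ is the best admissible affine approximation of $V+N$.

Let $\kappa=|A\cap[0,x_+]|$. By Lemma 6.1(2), uniformly on $I$,

$$V=(x,0,0,0,w_I)+O(\kappa),\quad N=(0,1,x,1,-w_I)+O(\kappa),\quad\hat u=(x,0,0,0,0)+O(\kappa).$$

Thus $V+N=z+O(\kappa)$, and non-expansiveness yields $\|\Pi_I\hat p-V\|_I\lesssim\kappa|I|^{1/2}$. Since $w_I|I|^{1/2}=\omega_I$, assertion (2) follows. □

Lemma 3.2 applies with $q=0$, and $r$ vanishes outside $[0,h_0]$. We fix $h_0$ so small that on every mesh

$$
\tfrac12\mu(\mathcal G)\le\|\hat u-\hat U\|_\Gamma,\qquad\tfrac12\mu(\mathcal G)\le\eta\le2\mu(\mathcal G),\qquad\sum_{E\in\mathcal G}|\mathcal E(E)-\mu(E)|^2\le\tfrac{\vartheta^2}4\eta^2 .\tag{6.3}
$$

This choice does not depend on $L_1$.

**The course of a greedy run.** A mesh is *in phase $j$* if three conditions hold:

- all breakpoints of levels below $j$ are vertices;
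- some breakpoint of level $j$ is not a vertex;
- the interval $[0,4H_{j+1}]$ is contained in a side.

In phase $j$, a side is *active* if it has a breakpoint of level $j$ in its interior. Its element is then called active as well. The mesh $\mathcal G_0$ is in phase $1$, and $[0,4H_1]$ lies in one of its sides. By Proposition 6.3(1) and (6.3),

$$\delta_j^{3/2}\lesssim\|\hat u-\hat U\|_\Gamma\lesssim\eta\qquad\text{in phase }j.\tag{6.4}$$

**Lemma 6.4** (Phases). *In phase $j$, a $\vartheta$-greedy marking selects only active elements. A $\vartheta$-greedy run passes through the phases $1,2,\dots$ in this order and enters phase $j$ with $[0,4H_j]$ contained in a side. It marks $\lesssim B_j\log(1/\delta_j)$ elements during phase $j$.*

*Proof.* Let $[0,X]$ be the first side of a mesh in phase $j$. If $X\ge4H_j$, this side is active and is the only one with $\mu\ne0$. By (6.3) and Lemma 3.3, only its element is marked.

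Otherwise $[0,4H_j]$ is a union of sides, outside of which $r$ vanishes. Lemma 3.2 then gives

$$\Big(\sum_{E\in\mathcal G}|\mathcal E(E)-\mu(E)|^2\Big)^{1/2}\lesssim B_j^{-1}\eta .\tag{6.5}$$

The only side that can be inactive and have $\mu\ne0$ is $[0,X]$. If it is inactive, then $X\le H_j/2$, and Proposition 6.3(2) yields

$$\mu([0,X])\lesssim\kappa_{j+1}\lesssim B_j^{28-4\sigma}\le B_j^{-1}\delta_j^{3/2}\lesssim B_j^{-1}\eta .$$

So the inactive elements together carry $\lesssim B_j^{-1}\eta$. There are at most $320B_j$ active elements, and Lemma 3.3 gives $\tau\gtrsim\vartheta B_j^{-1/2}\eta$. For large $L_1$, no inactive element is marked.

Every active element contains a point with $x_1\ge H_j/2$. For large $L_1$, (G1) and (G2) show that $[0,4H_{j+1}]$ is still contained in a side after refinement. The next mesh is therefore in phase $j$ or $j+1$.

A breakpoint of level $j$ is interior to at most $\log_2(1/\delta_j)$ dyadic intervals. By (G1), the total number of elements that can be active in phase $j$ is $\lesssim B_j\log(1/\delta_j)$. In particular, the phase ends. □

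**Lemma 6.5** (One fork at a time). *A $\vartheta$-greedy run spends at least $2^{L_j}-1$ steps in phase $j$.*

*Proof.* Every member of $\mathcal T_j$ has breakpoints of level $j$ in its interior. By Lemma 6.4 and (G1), it becomes a side and is bisected during phase $j$. There are $2^{L_j}-1$ forks, so it suffices to show that each step bisects at most one of them.

We prove this together with the following invariant: *the members of $\mathcal T_j$ that are sides of the current mesh have distinct exponents $l$.* It holds when $Q_j$ first becomes a side.

Assume the invariant, and let $I$ be the side in $\mathcal T_j$ with the largest exponent. The other sides in $[0,4H_j]$ have weights $\omega$ with $\ell^2$ norm at most

$$\omega_I(b^2-1)^{-1/2}+\epsilon_jB_j^{-1/2}.$$

By Proposition 6.3(2), the values $\mu$ and $\omega$ on the sides in $[0,4H_j]$ differ by $\lesssim\kappa_j$ in the $\ell^2$ norm. With (6.2) and (6.3) we get $\epsilon_j\le\omega_I\le4\eta$. Using (6.5), we find that all elements except the one with side $I$ together carry at most

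$$(8/b+CB_j^{-1/2})\,\eta\le\tfrac\vartheta2\eta$$

for large $L_1$. By Lemma 3.3, only the element with side $I$ is marked.

Let $F\ne I$ be a fork of level $j$ that is a side. The interval $I$ contains a terminal block outside $F$. That block lies in a block $F'\ne F$ of the same depth as $F$. By (6.1) and (G2), $F$ is not bisected.

Bisecting a member of $\mathcal T_j$ that is not a fork leaves at most one member, with the same exponent. If $I$ is a fork, its halves have the exponents $l(I)+1$ and $l(I)$. As $l(I)$ was the largest exponent, the invariant is preserved. □

*Proof of Theorem 2.4.* (1) If $\mathcal G_k$ is in phase $j\ge2$, Lemma 6.5 gives $k+1\ge2^{L_{j-1}}$. Equivalently, $B_j\le(k+1)^{2\log_2b}$. By (6.4),

$$\|\hat u-\hat U_k\|_\Gamma\gtrsim B_j^{-3\sigma}\ge(k+1)^{-\beta},\qquad\beta=6\sigma\log_2b .$$

Phase $1$ only affects the constant.

(2) Consider the first mesh of phase $j+1$ in a greedy run. By Lemma 6.4 and (G4), it has at most $N_j=CB_j\log B_j$ elements, with $C$ independent of $j$. Only its first side has $\mu\ne0$, and this side lies in $[0,H_j/2]$. Its estimator is therefore $\lesssim\kappa_{j+1}$. For $N_j\le N<N_{j+1}$ we have

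$$\kappa_{j+1}\lesssim B_{j+1}^{14-2\sigma}\le C'N_{j+1}^{15-2\sigma}\le C'N^{15-2\sigma}.$$

The finitely many $N<N_1$ only affect the constant.

(3) Consider any run. Since $\#\mathcal G_k\to\infty$, we may assume that $\hat U_k\to\hat u$. By Proposition 6.3(1) and (6.3), every breakpoint then becomes a vertex. By (G1), each of the $B_j$ dyadic subintervals of $Q_j$ of length $d_j$ is a side at some step and is bisected later.

Let $k_j$ be the last step at which one of them, say $I$, is a side. The endpoints of all these intervals are vertices of $\mathcal G_{k_j}$. Hence $\#\mathcal G_{k_j}\ge B_j$, and $k_j\to\infty$. Since $\omega_I\ge\epsilon_j/B_j$, Proposition 6.3(2), (6.2) and (6.3) give

$$\|\hat u-\hat U_{k_j}\|_\Gamma\gtrsim B_j^{-\sigma-1}\ge(\#\mathcal G_{k_j})^{-\sigma-1}.\qquad\square$$
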